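# A NESTED BALL PROOF OF THE ARGYROS–GEORGE THEOREM ON GRADIENT-TYPE METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Argyros and George extended a semilocal convergence theorem of Polyak to Banach space operators whose derivative is only center-Lipschitz. We give a short proof of their theorem, with the same hypotheses and estimates, after correcting two misprints in its statement. The proof rests on one observation: the balls centered at the iterates, with radii proportional to the residuals, are nested. It needs no integral remainder, no sequence of contraction factors and no series. The same argument also relaxes the smallness condition on the initial residual.

*Mathematics Subject Classification:* 65J15, 47J25, 49M15.

*Keywords:* Gradient-type methods, semilocal convergence, Banach space, center-Lipschitz condition, nested balls.

## 1. Introduction

Let $X$ and $Y$ be Banach spaces and let $F:D\subseteq X\to Y$ be Fréchet-differentiable. We consider the equation

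$$F(x)=0 \tag{1.1}$$

and the one-step method

$$x_{n+1}=x_n-A(x_n),\qquad n=0,1,2,\dots, \tag{1.2}$$

where $x_0\in D$ and $A:D\to X$ are given. Newton's method corresponds to $A(x)=F'(x)^{-1}F(x)$ and the modified Newton method to $A(x)=F'(x_0)^{-1}F(x)$. In Hilbert spaces, $A(x)=aF'(x)^*F(x)$ with $a>0$ gives the gradient method.

A semilocal theorem for (1.2) obtains a solution of (1.1), and convergence to it, from conditions imposed near $x_0$. Polyak [9] proved such a theorem when $F'$ is Lipschitz, and the step $A(x)$ solves the linearized equation up to a fixed relative error and is bounded by a multiple of $\|F(x)\|$. Argyros and George [2, Theorem 2.1] showed that, for a small enough initial residual, the Lipschitz condition can be replaced by the center-Lipschitz condition

$$\|F'(x)-F'(x_0)\|\le L_0\|x-x_0\|,\qquad x\in D.$$

Their proof is the only one known to us of that particular statement. It follows Polyak's scheme: an integral remainder gives a recursion for the residuals, and the step lengths are then summed, to keep the iterates in the domain and to show that they form a Cauchy sequence. The closest related results are due to Evkhuta and Zabreiko [6, Theorem 1], Polyak and Tremba [10] and Roubal [11, Lemma 3.1 and Theorem 3.2]. They concern other settings, and they too are proved by a residual recursion followed by a summation. Ferreira and Svaiter [7] treat inexact Newton methods by means of invariant regions built from a majorant function.

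We attach to each point $x$ the closed ball with center $x$ and radius $c\|F(x)\|$, for one fixed constant $c$. We show that each step of (1.2) replaces this ball by a ball inside it. This inclusion keeps the iterates in the domain, produces the solution and gives the error bound.

The ingredients are classical. Nested balls with radii taken from a majorizing sequence occur in proofs of the Newton–Kantorovich theorem, for example in [1]. Boyd and Wong [3] derived the contraction principle from Cantor's intersection theorem. The inequality behind our inclusion is Caristi's condition [4] for the function $c\|F\|$, although his theorem is not used. Controlling the linearization error by a single constant on a ball goes back at least to Graves [8]. Our contribution is to combine these devices into a direct proof of the theorem of [2].

Section 2 contains the theorem, its proof and two corollaries. Section 3 contains examples.

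## 2. Semilocal Convergence

We write $\overline U(x,\rho)$ for the closed ball with center $x$ and radius $\rho\ge0$. Two textbook facts are used.

- *Mean value inequality* [5, Section 8.5]. If $G$ is Fréchet-differentiable at every point of a segment $[x,y]$ and $\|G'\|\le M$ there, then $\|G(y)-G(x)\|\le M\|y-x\|$.
- *Cantor's intersection theorem.* In a Banach space, a decreasing sequence of closed balls whose radii tend to zero has a common point. (The centers form a Cauchy sequence, and their limit lies in every ball.)

The following is Theorem 2.1 of [2]. The two corrections are explained in Remark 2.2.

**Theorem 2.1.** *Let $x_0\in D$, $L_0>0$, $\lambda>0$, $\gamma\in(0,1)$ and $A:D\to X$. Put*

$$\eta=\|F(x_0)\|,\qquad h=\lambda^2L_0\eta,\qquad b=1-\gamma-\frac h2 .$$

*Assume that*

(i) *$F:D\subseteq X\to Y$ is Fréchet-differentiable;*

(ii) *$\|F'(x)-F'(x_0)\|\le L_0\|x-x_0\|$ for all $x\in D$;*

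(iii) *$\|F(x)-F'(x)A(x)\|\le\gamma\|F(x)\|$ for all $x\in D$;*

(iv) *$\|A(x)\|\le\lambda\|F(x)\|$ for all $x\in D$;*

(v) *$\eta\le\mu_0=\dfrac{2(9-\gamma-4\sqrt{5-\gamma})}{\lambda^2L_0}$ and $\overline U(x_0,r)\subseteq D$, where*

$$r=\frac{2\lambda\eta}{b+\sqrt{b^2-8h}}. \tag{2.1}$$

*Then the iterates (1.2) are well defined, lie in $\overline U(x_0,r)$ and converge to a solution $x^*\in\overline U(x_0,r)$ of (1.1). For all $n\ge0$,*

$$\|x_{n+1}-x_n\|\le\lambda\delta^n\eta \tag{2.2}$$

*and*

$$\|x_n-x^*\|\le r\delta^n, \tag{2.3}$$

*where*

$$\delta=\gamma+\lambda L_0\Big(2r+\frac{\lambda\eta}{2}\Big)<1. \tag{2.4}$$

*Proof.* We first check the constants. Since $9-\gamma-4\sqrt{5-\gamma}=(\sqrt{5-\gamma}-2)^2$, the bound $\eta\le\mu_0$ says that $(2+\sqrt{h/2})^2\le5-\gamma$, that is, $\sqrt{8h}\le b$. Hence $\sigma=\frac12(b+\sqrt{b^2-8h})$ is a positive root of $\sigma^2-b\sigma+2h=0$. By (2.1) and (2.4), $r=\lambda\eta/\sigma$ and $1-\delta=b-2h/\sigma=\sigma$. With $c=\lambda/\sigma$ we therefore have

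$$0<\delta<1,\qquad r=c\eta,\qquad \lambda+c\delta=c. \tag{2.5}$$

For $x\in D$ let $B(x)=\overline U(x,c\|F(x)\|)$, so that $B(x_0)=\overline U(x_0,r)\subseteq D$. Suppose that $B(x)\subseteq B(x_0)$, and put $y=x-A(x)$. Then $y\in B(x)$, by (iv) and $\lambda\le c$. The segment $[x,y]$ thus lies in $B(x_0)$, where $\|F'(z)-F'(x)\|\le2L_0r$ by (ii). The mean value inequality for $z\mapsto F(z)-F'(x)z$, together with (iii) and (iv), gives

$$\|F(y)\|\le\|F(x)-F'(x)A(x)\|+2L_0r\|A(x)\|\le\delta\|F(x)\|. \tag{2.6}$$

Consequently

$$\|y-x\|+c\|F(y)\|\le(\lambda+c\delta)\|F(x)\|=c\|F(x)\|,$$

and so $B(y)\subseteq B(x)$.

By induction, all iterates are defined, $B(x_0)\supseteq B(x_1)\supseteq\cdots$, and $\|F(x_n)\|\le\delta^n\eta$. The last bound and (iv) give (2.2). By Cantor's theorem the balls have a common point $x^*$, which means that

$$\|x_n-x^*\|\le c\|F(x_n)\|\le r\delta^n. \tag{2.7}$$

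This proves (2.3). Hence $x_n\to x^*$, and $F(x^*)=0$ by continuity. $\square$

**Remark 2.2.** (a) In [2] the operator $A$ is said to take values in $Y$, whereas (1.2) requires values in $X$. Also, the radicand of (2.1) is printed there as $(1-\gamma-\lambda^2L_0/2)^2-8h$, with a factor $\eta$ missing inside the square. With that radicand the statement is false (Example 3.1). Formula (2.1) is the intended one: it gives the identity $r(1-\delta)=\lambda\eta$ used in the proof in [2], and its radicand vanishes at $\eta=\mu_0$.

(b) The proof in [2] contains an exponential estimate that is not needed for the conclusion. Even without it, that proof has three components that are absent here.

- It represents $F(x_{n+1})$ by an integral of $F'$. This calls for a justification, since $F'$ may be discontinuous (Example 3.2). Here the bound $2L_0r$ on the oscillation of $F'$ suffices, and no second-order term appears.
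- It introduces factors $\delta_n$, proves that they decrease and estimates their product. Here (2.6) has a constant factor from the start.
- It sums the step lengths to obtain confinement, the Cauchy property and (2.3). Here all three are read off from $B(y)\subseteq B(x)$, which is also what carries the induction.

The inclusion also gives the a posteriori bound in (2.7). Bounds of this type are obtained by summation in [6] and [11].

Apart from the check of the constants, condition (ii) was used only to bound the oscillation of $F'$. The same proof therefore gives the following statement. It is the counterpart, for general steps in Banach spaces, of the case of a constant modulus in [6, Theorem 1].

**Corollary 2.3.** *Assume (i), (iii) and (iv). Let $\rho,\omega\ge0$ be such that $\overline U(x_0,\rho)\subseteq D$ and $\|F'(z)-F'(x)\|\le\omega$ for all $x,z\in\overline U(x_0,\rho)$. If*

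$$q=\gamma+\lambda\omega<1\qquad\text{and}\qquad\lambda\eta\le(1-q)\rho,$$

*then the conclusions of Theorem 2.1 hold with $q$ in place of $\delta$ and $\lambda\eta/(1-q)$ in place of $r$.*

*Proof.* Take $c=\lambda/(1-q)$. Then (2.5) holds for the new constants, and $B(x_0)\subseteq\overline U(x_0,\rho)$. The argument after (2.5) applies with $\omega$ in place of $2L_0r$. $\square$

The term $\lambda\eta/2$ in (2.4) played no part in (2.6). Dropping it improves the constants.

**Corollary 2.4.** *Assume (i)–(iv), $8h\le(1-\gamma)^2$ and $\overline U(x_0,r_1)\subseteq D$, where*

$$r_1=\frac{2\lambda\eta}{1-\gamma+\sqrt{(1-\gamma)^2-8h}}.$$

*Then the conclusions of Theorem 2.1 hold with $r_1$ in place of $r$ and $\delta_1=\gamma+2\lambda L_0r_1<1$ in place of $\delta$.*

*Proof.* The number $\sigma_1=\frac12\big(1-\gamma+\sqrt{(1-\gamma)^2-8h}\big)$ is a positive root of $\sigma_1^2-(1-\gamma)\sigma_1+2h=0$. Hence $r_1=\lambda\eta/\sigma_1$ and $1-\delta_1=1-\gamma-2h/\sigma_1=\sigma_1$. Apply Corollary 2.3 with $\rho=r_1$ and $\omega=2L_0r_1$. $\square$

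**Remark 2.5.** Corollary 2.4 admits larger initial residuals than Theorem 2.1, because

$$\mu_0=\frac{2(1-\gamma)^2}{\lambda^2L_0(\sqrt{5-\gamma}+2)^2}<\frac{(1-\gamma)^2}{8\lambda^2L_0}.$$

If $0<\eta\le\mu_0$, then $b<1-\gamma$, so $\sigma<\sigma_1$. Thus $r_1<r$ and $\delta_1<\delta$.

## 3. Examples

The first example concerns the misprint in the radius. The second shows that Theorem 2.1 allows a discontinuous derivative. The third is covered by Corollary 2.3 but not by Theorem 2.1. In all three, $X=Y=D=\mathbb R$, $A=F$ and $\lambda=1$.

**Example 3.1.** Let $F(x)=x$, $x_0=10^{-3}$, $\gamma=1/2$ and $L_0=11$. Conditions (i)–(iv) hold. Since $h=0.011$ and $b=0.4945$, we have $\sqrt{8h}\le b$, so $\eta\le\mu_0$. The radicand printed in [2] equals $25-0.088>16$, and the resulting radius is less than $x_0/2$. The ball of that radius about $x_0$ misses the only zero of $F$.

**Example 3.2.** Let $g(x)=x^2\sin(1/x)$ for $x\ne0$, and $g(0)=0$. Then $g$ is differentiable, $|g'|\le3$, and $g'$ is discontinuous at $0$. For $x\ge1/2$ we have $|g''(x)|\le10$. For $x<1/2$ we have $|g'(x)-g'(1)|\le6\le12|x-1|$. Hence

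$$|g'(x)-g'(1)|\le12|x-1|\qquad\text{for all }x.$$

Take $F(x)=x+10^{-3}g(x)$ and $x_0=1$. Conditions (i)–(iv) hold with $\gamma=0.003$ and $L_0=0.012$. Since $h<0.02$, we have $\sqrt{8h}<0.4<b$, so (v) holds. Theorem 2.1 applies, although $F'$ is discontinuous at the solution $x^*=0$.

**Example 3.3.** With the same $g$, take $F(x)=x+g(x)/10-1$ and $x_0=0$. Now $F'$ is discontinuous at $x_0$, so (ii) fails for every $L_0$. Corollary 2.3 applies with $\eta=1$, $\gamma=0.3$, $\omega=0.6$, $q=0.9$ and $\rho=10$. The iterates therefore converge to a zero $x^*$ of $F$, and $|x_n-x^*|\le10\,(0.9)^n$.
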